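# The coherence threshold for quantum communication in hybrid circuits on large blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitored circuits whose gates cannot create superpositions have been predicted to undergo a transition in channel capacity tuned by coherence. We prove that this transition occurs, and locate it, for one-dimensional brickwork circuits of random incoherent gates on blocks of $m$ qubits. Here $m$ is a large constant that depends on the monitoring, but not on the length or depth of the circuit. Between layers, every qubit undergoes an arbitrary instrument with finitely many outcomes, all recorded, and one Kraus operator per outcome. The phase is decided by a single number $\Delta$: the mean relative entropy of coherence of the Choi states of the Kraus operators, minus one. If $\Delta<0$, the circuit purifies in logarithmic time, obeys an area law, and can be simulated classically in polynomial time with small average error. If $\Delta>0$ and some Kraus operator has rank two, it obeys a volume law and protects an extensive number of qubits for an exponentially long time. We find this capacity exactly as $m\to\infty$. Neither the gates nor the instrument need be Clifford. For CNOT circuits on large blocks with Pauli measurements, we obtain the phase boundary $p_y=|p_x-p_z|$ predicted by Kelly et al., at every measurement rate $0<p<1$.

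## I. Introduction

Unitary gates and measurements compete to produce phase transitions in entanglement [1,2]. In the entangled phase the circuit acts as an error correcting code and hides quantum information from the measurements [3,4]. Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino [5] asked how much coherence, in the sense of resource theory [6], this protection requires. They posed the question as a game in which Alice applies gates to protect a quantum diary while Eve measures her qubits.

Their central prediction is a transition of a new kind. Suppose Alice has only CNOT gates, and Eve measures $X$, $Y$ and $Z$ with relative frequencies $p_x,p_y,p_z$. Alice should then lose whenever $p_y<|p_x-p_z|$, however rarely Eve measures, and should be able to win when $p_y>|p_x-p_z|$. Reference [5] supports this with rate equations for the number of stabilizers and with Clifford simulations. It also suggests that similar transitions occur for universal gates and could speed up classical simulation.

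This leaves two questions. The first is whether the transition survives in the thermodynamic limit at a finite measurement rate. The second is which quantity controls it in general. Stabilizer states cannot answer the second, because all Rényi entropies of their outcome distributions coincide. In this article we answer both for circuits acting on large blocks of fixed size.

### A. A coherence threshold in the communication game

We let Alice apply random incoherent unitaries and let Eve apply a general single-qubit instrument. To the instrument we assign a coherence balance $\Delta$, equal to the coherence it creates from a basis state minus the information it extracts about that state. For sufficiently large blocks, Alice loses when $\Delta<0$ (Theorem 1). She wins when $\Delta>0$, unless every Kraus operator has rank one (Theorem 2). The relative entropy of coherence therefore fixes the position of a many-body transition. The same method gives the phase diagram of Ref. [5] for CNOT circuits on large blocks (Theorem 3).

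Section II defines the model, and Sections III and IV describe the two phases. Section V treats CNOT circuits, tilted measurements, non-Clifford gates and unravelings of noise. Complete proofs are in the appendices.

### B. Relation to earlier work on hybrid circuits

**Born-rule averages.** Analytic treatments of monitored circuits usually rely on a replica limit or on infinite local dimension [7]. We work directly with the Born rule at finite dimension, in the block geometry of Choi et al. [4]. The closest rigorous technique is that of McGinley, Ho and Malz [8] for shallow two-dimensional circuits. From them we take the idea of splitting each random channel into parts and grouping the terms by domain walls. Incoherent gates produce an additional, classical type of domain, and we show that its cost per unit area is $\Delta$.

**Classical circuits.** Iaconis, Lucas and Chen [9] related entanglement in monitored automaton circuits to pairs of classical bit strings. Our area-law proof also uses pairs of classical histories. It combines them with a local decoder and with the exchange argument familiar from disagreement percolation [10].

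**Incoherent coding.** Shaya and Baghali Khanian [11] study memoryless channels with incoherent encoders or decoders. Here the initial encoding and final decoding are unrestricted, and the restriction applies to the gates in between.

## II. Coherence in monitored circuits

### A. The coherence balance of an instrument

Logarithms are base two. The reference basis is the $Z$ basis, which plays the role of the $X$ basis in Ref. [5]. The relative entropy of coherence $C(\psi)$ of a pure state is the Shannon entropy of its outcome distribution in this basis.

An *instrument* is a finite set of nonzero $2\times2$ matrices $K_a$ with $\sum_aK_a^\dagger K_a=1$. The outcome $a$ is recorded. Let $|k_a\rangle\propto\sum_x|x\rangle\otimes K_a|x\rangle$ be the normalized Choi state of $K_a$, and let

$$q(x,a,y)=\tfrac12|\langle y|K_a|x\rangle|^2 .$$

With Shannon entropies $H$ taken under $q$, we define

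$$\begin{aligned}
\Delta&=\sum_aq(a)\,C(k_a)-1=H(xy|a)-1,\\
E&=\sum_aq(a)\,S\big(\mathrm{Tr}_1|k_a\rangle\langle k_a|\big),\\
\tau&=H(x|a)+H(y|a)-1,\qquad Q=\min(E,\tau).
\end{aligned}\tag{1}$$

Choi states were used to quantify the coherence of channels in Ref. [12]. The identity $\Delta=H(y|xa)-I(x{:}a)$ gives the interpretation stated above. Note that $\tau\ge\Delta$, and that $E>0$ exactly when some $K_a$ has rank two.

### B. The information game on a chain of blocks

Consider an open chain of $L\ge2$ blocks of $m$ qubits, and put $N=mL$. Alice applies $T$ layers of gates. Odd layers act on the pairs of blocks $(1,2),(3,4),\dots$ and even layers on $(2,3),(4,5),\dots$. An unpaired end block receives its own gate. Eve applies the instrument to every qubit before the first layer and after each layer.

Every gate is incoherent, $U|z\rangle=e^{i\varphi(z)}|\pi(z)\rangle$. The gates are drawn independently and uniformly from one of three groups:

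- **Full ensemble:** all incoherent unitaries.
- **Clifford ensemble:** the group generated by CNOT, $X$ and $\mathrm{diag}(1,i)$.
- **CNOT ensemble:** the group generated by CNOT and Pauli gates.

The initial state is independent of the gates. Brackets $\langle\cdot\rangle$ denote the average over gates and Born-distributed records. Let $A$ be the first $n$ blocks, let $\rho_A$ be their final state given the gates and the record, and set

$$S_n(T)=\langle S(\rho_A)\rangle .$$

Following Refs. [3,5], we measure the capacity by the coherent information $\mathcal C(T)$, which equals $S_L(T)$ for a maximally mixed input.

Throughout, $c$, $M$ and $m_0$ are positive constants that may change from line to line. They depend only on the instrument and on an accuracy parameter $\epsilon$. They never depend on $m$, $L$, $n$, $T$ or the initial state.

## III. Alice loses when coherence is consumed

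**Theorem 1.** *Let $\Delta<0$ and use any of the three ensembles. There are $c,M,m_0$ such that the following hold for all $m\ge m_0$ and all $L$.*

*(a) For every initial state and $T\ge M$, we have $S_L(T)\le L^2\,2^{-cmT}$.*

*(b) For every initial state, every $n<L$ and $T\ge M\log L$, we have $S_n(T)\le Mm$.*

*(c) For a pure product initial state, any $T$ and $0<\gamma<1$, a classical algorithm given the gates samples a record and a matrix product state (MPS) using $2^{Mm}(LT/\gamma)^M$ arithmetic operations. Their joint state is within trace distance $\gamma$ of the true one, on average over the gates.*

The measurements may be arbitrarily weak, provided the blocks are large enough. Enlarging the blocks further gives Alice more scrambling between measurements, but it does not help her.

The proof, in Appendix B, writes the final state as a sum over classical histories. When $\Delta<0$, the record in a space-time region rules out histories faster than the instrument creates them. The history can then be decoded locally, except on rare clusters. We show that entanglement across a cut must pass either through the last few gates on the cut or through a long cluster of decoding failures.

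## IV. Alice protects a quantum diary when coherence is produced

**Theorem 2.** *Let $\Delta>0$ and $E>0$, and use the full or the Clifford ensemble. For every $0<\epsilon<Q$ there are $c,M,m_0$ such that the following hold for all $m\ge m_0$ and all $L$.*

*(a) For $2\le T\le2^{cN}$, we have $|\mathcal C(T)/N-Q|\le\epsilon$. There is also a stabilizer code, independent of the gates, with at least $(Q-\epsilon)N$ logical qubits that a decoder knowing the gates and the record recovers with average entanglement infidelity at most $2^{-cN}$.*

*(b) For every pure initial state, $M\le n\le L/2$ and $T\ge Mn$, we have $|S_n(T)/(mn)-Q|\le\epsilon$.*

Part (b) includes initial states with no coherence, in which case the instrument supplies all of it. The assumption $E>0$ is necessary, since rank-one Kraus operators leave a product state.

The two terms in $Q=\min(E,\tau)$ are two bottlenecks. The first is the entanglement that survives one round of the instrument. The second counts the basis states compatible with the records just before and just after a gate. The proof is in Appendix C.

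## V. Coherence-tuned transitions

### A. CNOT circuits with Pauli measurements

Let Eve measure each qubit with probability $p$, choosing $X$, $Y$ or $Z$ with probabilities $p_x,p_y,p_z$. Then $\Delta=p(p_x+p_y-p_z)$, which is the drift of the random walk of coherence in Ref. [5]. CNOT gates are incoherent in two bases, so there are two balances to satisfy.

**Theorem 3.** *Use the CNOT ensemble with these measurements, and let $0<p<1$. If $p_y<|p_x-p_z|$, the conclusions of Theorem 1 hold. If $p_y>|p_x-p_z|$, the conclusions of Theorem 2 hold with $Q=1-p$. In both cases $m\ge m_0$ is required, with constants depending on $p,p_x,p_z$ and $\epsilon$.*

The Pauli gates in this ensemble only relabel outcomes and act locally on the final state. The entropy statements therefore also hold for CNOT gates alone.

### B. Application to tilted measurements

Let Eve measure each qubit with probability $0<p<1$ along an axis at angle $\vartheta\le90^\circ$ from $Z$. With $h$ the binary entropy,

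$$\Delta=p\,\big[2h\big(\sin^2\tfrac\vartheta2\big)-1\big],\qquad E=1-p,\qquad\tau=1-p+\Delta .$$

As $m\to\infty$, the capacity per qubit jumps from $0$ to $1-p$ at $\vartheta_c\approx38.7^\circ$, for every such $p$. Using the second Rényi entropy in Eq. (1) would give the incorrect angle $49.9^\circ$.

### C. Application to coherence generating gates

Suppose each qubit is measured in $Z$ with probability $p$, receives a fixed unitary $R$ with probability $p_R$, and is otherwise left alone. Then $\Delta=p_R\,C(R|0\rangle)-p$. As $m\to\infty$, the critical rate in the full and Clifford ensembles is

$$p_c=C(R|0\rangle)\,p_R,$$

and below it $Q=1-2p$. A linear boundary was observed for a Clifford gate in Ref. [5]. For large blocks it holds for every single-qubit gate, and its slope is the coherence that the gate generates.

### D. Application to unravelings

The instruments that unravel a noise channel correspond to the pure-state decompositions of its Choi state. The smallest possible $\Delta$ is thus the coherence of formation [13] of that state, minus one. When it is negative, Theorem 1(c) simulates the noisy circuit.

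For example, unravel depolarizing noise of strength $0<p<1$ by $\sqrt{1-p}\,1$ and the four operators $\sqrt{p/2}\,|y\rangle\langle x|$. Taking $x,y$ in the $Z$ basis gives $\Delta=-p$, while taking them in the $X$ basis gives $\Delta=p$. On large blocks, the same noisy circuit of full or Clifford gates then has area-law trajectories in one unraveling and volume-law trajectories in the other. This is the exponential saving suggested in Ref. [5]. Unravelings optimized directly for entanglement are studied in Ref. [14].

## VI. Discussion and outlook

For random incoherent circuits on large blocks, the sign of the coherence balance separates a classically simulable phase from a quantum coding phase. The criterion does not depend on stabilizer structure.

Our proofs require $m_0$ to grow as $\Delta\to0$. They locate the transition as $m\to\infty$, and give neither its position at fixed $m$ nor its critical exponents. They also do not cover the circuit of single nearest-neighbor CNOTs simulated in Ref. [5].

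The surface $\Delta=0$ remains open. It contains the automaton measurements of Ref. [9] and the coherence-maintaining erasers of Ref. [5], whose Choi states carry exactly one bit of coherence. Directed percolation has been associated with both. It would be interesting to understand how that behavior crosses over to the two phases found here.

## Appendix A: Properties of random incoherent circuits

The *wire* $w=(j,t)$, for $0\le t\le T$, is block $j$ during round $t$ of the instrument. It carries a record $a_w$ and a product $K_w$ of $m$ Kraus operators, and it joins the sites $(j,t)$ and $(j,t+1)$. For $1\le t\le T$, the site $(j,t)$ belongs to the gate of layer $t$ on block $j$. Sites with $t=0$ or $T+1$ are *terminals*.

A gate $v$ acts on $d_v\in\{1,2\}$ blocks, so it has $d_v$ incoming and $d_v$ outgoing wires. Two gates are adjacent if a wire joins them. We write $\mathbb E$ for the average over gates and $\sum_a$ for the sum over complete records.

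Each ensemble is invariant under multiplication by Pauli and CNOT gates. This gives three properties:

- **(G1)** For $z\ne z'$, the pair $(\pi(z),\pi(z'))$ is uniform among pairs of distinct strings.
- **(G2)** $\mathbb E[e^{i\varphi(z)-i\varphi(z')}\mid\pi]=\delta_{zz'}$.
- **(G3)** The averaged gate is the completely depolarizing channel.

We use two standard estimates. First, a graph of maximum degree $d$ has at most $(ed)^s$ connected sets of size $s$ containing a given vertex. Second, let $\iota$ be minus the logarithm of the probability, possibly conditional, of an outcome with at most four values. The mean of $2^{\iota/2}$ is at most $2$. If $\iota$ has mean $\mu$, Bernstein's inequality for $m$ independent copies gives

$$\Pr\Big(\Big|\sum_i\iota_i-m\mu\Big|>\eta m\Big)\le2^{1-cm},\qquad c=c(\eta)>0.\tag{A1}$$

**Classical paths.** Condition on round $0$, and let $\psi$ purify the state entering layer $1$. A *path* $z$ assigns an input string $z_v$ to every gate. Together with the permutations, it determines the string $x_w$ entering each wire with $t\ge1$, and the string $y_w$ leaving it when $t<T$. The unnormalized final state is $\Psi=\sum_z\Psi_z$, where

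$$\Psi_z=e^{i\sum_v\varphi_v(z_v)}\prod_{w:\,1\le t<T}\langle y_w|K_w|x_w\rangle\;\;\langle z^{1}|\psi\rangle\otimes\bigotimes_{w:\,t=T}K_w|x_w\rangle .\tag{A2}$$

Here $z^1$ is the input to layer $1$, and $\langle z^1|\psi\rangle$ is a vector of the purifying system.

The weights $\|\Psi_z\|^2$ do not depend on the phases, and they sum to one over $(a,z)$. With the law of the permutations they define a distribution $\mathbb P$ on $(\pi,a,z)$. By (G2), any set of paths $\mathcal S$ depending only on $(\pi,a)$ satisfies

$$\mathbb E\sum_a\Big\|\sum_{z\in\mathcal S}\Psi_z\Big\|^2=\mathbb P(z\in\mathcal S).\tag{A3}$$

Under $\mathbb P$, the output of each gate is uniform and independent of the past. The triples $(x_w,a_w,y_w)$ with $t\ge1$ are therefore independent with law $q^{\otimes m}$, where $y_w$ is omitted for $t=T$. Given these triples and $z^1$, the permutations are independent, and each is conditioned only on mapping its input to its output. By (G1), $\pi_v$ then maps any other given input to a given output with probability at most

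$$(2^{md_v}-1)^{-1}\le2^{1-md_v}.\tag{A4}$$

## Appendix B: Proof of the area law

Assume $\Delta<0$ and put $\eta=|\Delta|/12$. A ball of radius $r$ contains at most $(2r+2)^2$ gates. Fix $\ell$ with $(1+\eta)^\ell>(2\ell+2)^2$, and call the gates in layers $\ell+2,\dots,T-\ell-1$ *interior*.

### 1. Local decoding of the path

**Lemma 4.** *For $m\ge m_0$ there are guesses $\hat z_v(\pi,a)$ whose failure set $F(z)=\{v\text{ interior}:z_v\ne\hat z_v\}$ satisfies $\mathbb P(B\subseteq F(z))\le2^{-cm|B|}$ for every set $B$ of gates.*

*Proof.* Call a triple on a wire *typical* if, under $q^{\otimes m}$,

$$q(x,y|a)\ge2^{-m(1+\Delta+\eta)},\quad q(x|y,a)\ge2^{-m(H(x|ya)+\eta)},\quad q(y|x,a)\ge2^{-m(H(y|xa)+\eta)}.$$

Call an assignment of inputs to the ball of radius $\ell$ about $v$ *plausible* if all wires inside the ball are typical. Let $\hat z_v$ be the value at $v$ of the lexicographically first plausible assignment, or $0$ if there is none. By (A1), the true path $z$ is plausible except with probability $M2^{-cm}$.

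Suppose a plausible $z'$ has $z'_v\ne z_v$. Let $D_r$ be the set of gates within distance $r$ of $v$ where $z'$ and $z$ differ. By the choice of $\ell$, some $r<\ell$ has $|D_{r+1}|\le(1+\eta)|D_r|$. The number of possibilities for $r$, $D=D_r$ and $D'=D_{r+1}$ is bounded independently of $m$, so we fix one.

Suppose $i$ wires have both ends in $D$ and $b$ wires leave $D$. Then $b$ wires also enter $D$, and $i+b=d:=\sum_{u\in D}d_u$. Given the true triples, we count the possible inputs and outputs of $z'$ on $D$ without using the permutations:

- An internal wire allows at most $2^{m(1+\Delta+\eta)}$ choices.
- A wire leaving to a gate outside $D'$ has known $y$, so it allows at most $2^{m(H(x|ya)+\eta)}$.
- A wire entering from a gate outside $D'$ has known $x$, so it allows at most $2^{m(H(y|xa)+\eta)}$.
- At most $4\eta d$ wires join $D$ to $D'\setminus D$, and each allows at most $2^m$.

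Since $H(x|ya)+H(y|xa)\le H(xy|a)=1+\Delta$, there are at most $2^{md(1+\Delta+6\eta)}$ choices in total. Every gate in $D$ has an input different from the true one. By (A4), the probability that some choice agrees with the permutations is at most $(2^{1-m|\Delta|/2})^d$. Hence $\mathbb P(v\in F)\le2^{-cm}$ for large $m$.

The event $v\in F$ depends only on the permutations in the ball and the triples on wires touching it. Such events are independent for gates at mutual distance greater than $2\ell+1$. Every $B$ contains at least $|B|/(4\ell+4)^2$ gates this far apart. $\square$

### 2. From decoding to entanglement

**Lemma 5.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_A$. For $m\ge m_0$, integers $T,r\ge M$ and every $\psi$,*

$$\Big\langle\sum_{i>4^{mr}}\lambda_i\Big\rangle\le2^{-cmr}+L\,2^{-cmT}\quad(n<L),\qquad\langle1-\lambda_1\rangle\le L\,2^{-cmT}\quad(n=L).$$

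*Proof.* Let $\Lambda$ consist of the last $r$ gates acting on both blocks $n$ and $n+1$, or all such gates if there are fewer. For $n=L$ it is empty. Write $\Psi=\sum_\zeta\Psi_\zeta$, where $\Psi_\zeta$ sums the paths equal to $\zeta$ on $\Lambda$. Let $\mathbb S$ swap two copies of $A$.

*Reduction to a swap test.* A unit vector $\phi$ with reduced state $\sigma$ on $A$ satisfies

$$\|(1-\mathbb S)\phi^{\otimes2}\|=\sqrt{2(1-\mathrm{Tr}\,\sigma^2)}\ge1-\lambda_{\max}(\sigma).$$

Let $\Pi$ project onto the span of one leading Schmidt vector on $A$ from each $\Psi_\zeta$. Its rank is at most $4^{m|\Lambda|}$. The phases of the gates in $\Lambda$ multiply each $\Psi_\zeta$ by a scalar, so $\Pi$ can be chosen independently of them. Averaging over these phases removes the cross terms, by (G2). The average in the lemma is therefore at most

$$\mathbb E\sum_a\|(1-\Pi)\Psi\|^2=\mathbb E\sum_{a,\zeta}\|(1-\Pi)\Psi_\zeta\|^2\le\mathbb E\sum_{a,\zeta}\|(1-\mathbb S)\Psi_\zeta^{\otimes2}\|.\tag{B1}$$

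*Cancellation.* Let $\alpha$ be the set of gates in the last $\ell+1$ layers that act inside $A$. Let $\beta$ contain the other non-interior gates outside $\Lambda$. For $T,r\ge M$ these two sets are not adjacent.

Take two paths $z,z'$ equal to $\zeta$ on $\Lambda$. Call a connected component of $(F(z)\cup F(z'))\setminus\Lambda$ a *bridge* if it is adjacent to both $\alpha$ and $\beta$.

If there is no bridge, let $\bar\alpha$ be $\alpha$ together with all components adjacent to it. Each neighbor of $\bar\alpha$ lies in $\Lambda$ or is decoded correctly in both paths, so $z$ and $z'$ agree there. Exchange $z$ and $z'$ on $\bar\alpha$. This preserves $F(z)\cup F(z')$ and is therefore an involution on the pairs without bridges.

In (A2), the exchange preserves the product of the scalar factors of the two paths and leaves layer $1$ unchanged. It exchanges exactly the output factors in $A$, since outputs of gates in $\Lambda$ are the same in both paths. It thus maps $\Psi_z\otimes\Psi_{z'}$ to $\mathbb S(\Psi_z\otimes\Psi_{z'})$. Consequently $1-\mathbb S$ annihilates the sum over pairs without bridges.

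*The remaining pairs.* Expand the indicator that a bridge exists by inclusion and exclusion. The terms are indexed by nonempty families of disjoint, non-adjacent possible bridges. Let $\Gamma$ be the union of such a family, and let $\Gamma^+$ add its neighbors outside $\Lambda$. The event that every member is a bridge is the disjoint union of the $3^{|\Gamma|}$ events

$$F(z)\cap\Gamma^+=B,\qquad F(z')\cap\Gamma^+=B',\qquad B\cup B'=\Gamma .$$

Each event restricts $z$ and $z'$ separately, so its sum is a tensor product of two restricted path sums. By Cauchy–Schwarz, (A3) and Lemma 4, its norm, summed over $a,\zeta$ and averaged, is at most $2^{-cm(|B|+|B'|)/2}\le2^{-cm|\Gamma|/2}$. Hence (B1) is at most $2(e^\Sigma-1)$, where $\Sigma$ is the sum of $(3\cdot2^{-cm/2})^{|\Gamma|}$ over single possible bridges $\Gamma$.

A bridge adjacent to the first $\ell+1$ layers has size at least $T/2$ and contains one of at most $L$ gates in layer $\ell+2$. Any other bridge joins the two sides of the cut. It then contains the $i$-th gate across the cut, counted from the top, for some $i>r$, and so has size at least $2i-2-\ell\ge i$. Counting connected sets gives, for large $m$ and a smaller $c$,

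$$4\Sigma\le2^{-cmr}+L\,2^{-cmT},$$

with the first term absent when $n=L$. The average to be bounded is at most one, and $\min(1,2(e^\Sigma-1))\le4\Sigma$. $\square$

### 3. Proof of Theorem 1

(a) With $\delta=1-\lambda_1$, the entropy is at most $h(\delta)+N\delta\le(N+2)\sqrt\delta$. Apply Jensen's inequality and Lemma 5, and decrease $c$.

(b) Let $r_0$ be the least $r$ allowed in Lemma 5. Draw $i$ with probability $\lambda_i$, and let $R$ be the least integer with $R\ge r_0$ and $i\le4^{mR}$. The entropy of a positive integer variable is at most its mean, so $S_n(T)\le(2m+1)\langle R\rangle$. Since $i\le2^{mL}$, summing Lemma 5 over $r_0\le r\le L$ gives $\langle R\rangle\le r_0+1+L^22^{-cmT}$.

(c) Evolve an MPS exactly, sampling each outcome with its Born probability. After every $r$ layers, truncate to bond dimension $4^{mr}$ and normalize. Truncation by singular value decompositions has squared error at most twice the sum, over all cuts, of the discarded Schmidt weights [15].

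The state at the start of each group of $r$ layers is independent of the gates in that group. Lemma 5 therefore applies with $T=r$, and each truncation has average trace-distance error at most $2L\,2^{-cmr/2}$. Removing the truncations one at a time, starting from the last, shows that these errors add.

It suffices to take $r=M+O(m^{-1}\log(LT/\gamma))$. A gate multiplies the bond dimension by at most $4^m$, so it never exceeds $16^{mr}=2^{O(m)}(LT/\gamma)^{O(1)}$. $\square$

## Appendix C: Proof of the volume law

We treat two settings together. In setting (a), the input is maximally entangled with a reference $\mathsf R$, and $n=L$. In setting (b), the input is pure, $n\le L/2$, and $\mathsf R=A$. Let $\omega$ be the unnormalized final state of $\mathsf R$, and put $k=\lfloor(1-\epsilon)Qmn\rfloor$.

### 1. A decoupling norm

Following state merging [16], apply a uniformly random Clifford unitary $W$ to $\mathsf R$ and measure all but $k$ qubits. For Hermitian $Y$ define the seminorm

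$$\|Y\|_*=\mathbb E_W\sum_b\big\|\text{traceless part of }\langle b|WYW^\dagger|b\rangle\big\|_1 .$$

It satisfies

$$\|Y\|_*\le2\|Y\|_1,\qquad\|Y\|_*\le2^{k/2}\|Y\|_2 .\tag{C1}$$

The first bound is immediate. For the second, let $d=\dim\mathsf R$. The sum over $b$ is the trace norm of the projection of $WYW^\dagger$ onto $(4^k-1)d/2^k$ of the $d^2-1$ nonidentity Pauli strings. Cliffords permute these strings transitively, so the mean squared 2-norm of the projection is at most $2^k\|Y\|_2^2/d$. Now use $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$.

Our goal is to prove, for $T$ in the ranges of Theorem 2, that

$$\mathbb E\sum_a\|\omega\|_*\le2^{-cmn}.\tag{C2}$$

### 2. Labels and costs

Divide the Pauli strings on a gate into classes. Class $\mathsf I$ is the identity, and class $\mathsf Z$ contains the other $Z$-type strings. In the CNOT ensemble only, class $\mathsf X$ contains the nonidentity $X$-type strings. Class $\mathsf G$ contains the rest. We call $\mathsf Z$ and $\mathsf X$ *classical*.

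Let $\mathcal P_\sigma$ be the identity alone, all $Z$-type strings, all $X$-type strings, or all strings, for $\sigma=\mathsf I,\mathsf Z,\mathsf X,\mathsf G$ respectively. Let $\mathcal N_\sigma$ correspondingly be the trace, $Z$-dephasing, $X$-dephasing, or the identity map.

On a gate of dimension $d=2^{md_v}$, the transfer matrix $R(P',P)=\mathrm{Tr}(P'UPU^\dagger)/d$ is orthogonal and preserves the classes. By Pauli invariance, the product of two distinct entries has mean zero. For $P,P'$ in class $\sigma$,

$$\mathbb E\,R(P',P)^2\le8/|\mathcal P_\sigma|.\tag{C3}$$

To see this, note that the left side sums to one over $P'$ and is constant on orbits of the Clifford elements of the ensemble. A classical class is one orbit of size $d-1$. In the full and Clifford ensembles, $\mathsf G$ is one orbit of size $d^2-d$. In the CNOT ensemble it splits, by the parity of the number of $Y$ factors, into orbits of sizes $(d-1)d/2$ and $(d-1)(d/2-1)$. For $d\ge4$ this proves (C3).

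Split each gate channel into its restrictions to the classes. Then $\omega$ becomes a sum over *labelings* of the gates. The projection onto a class is a signed sum of at most four channels, chosen among the identity, the two dephasings and complete depolarization.

Label the terminals in $\mathsf R$ by $\mathsf G$, and the output terminals outside $\mathsf R$ by $\mathsf I$. In setting (a), the input terminals are identified with the reference blocks. In setting (b), the wires with $t=0$ play no role. A wire is a *defect* unless its end labels are $(\mathsf I,\mathsf I)$ or $(\mathsf G,\mathsf G)$.

For a wire with earlier label $\sigma$ and later label $\sigma'$, define

$$s(\sigma,\sigma')=\sum_aq(a)\,S\big[(\mathcal N_\sigma\otimes\mathcal N_{\sigma'})(|k_a\rangle\langle k_a|)\big]\le2,$$

$$u(\sigma,\sigma')=s(\sigma,\sigma')-\theta\,\mathbf 1[\sigma\text{ classical}]-(1-\theta)\,\mathbf 1[\sigma'\text{ classical}],$$

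where $\theta=\frac12[1+H(x|a)-H(y|a)]\in[0,1]$. We call $u$ the *cost*, and write $u(\Gamma)$ for the total cost of a set of wires. Dephasing one half of a pure state gives the entropy of the corresponding outcome. The costs of defects, in either order of the labels, are therefore as follows.

| End labels | Theorem 2 | Theorem 3 |
|---|---|---|
| $\mathsf I,\mathsf G$ | $E$ | $1-p$ |
| $\mathsf Z$ with $\mathsf I$ or $\mathsf G$ | $\tau/2$ | $\frac12-pp_z$ |
| $\mathsf Z,\mathsf Z$ | $\Delta$ | $p(1-2p_z)$ |
| $\mathsf X$ with $\mathsf I$ or $\mathsf G$ | absent | $\frac12-pp_x$ |
| $\mathsf X,\mathsf X$ | absent | $p(1-2p_x)$ |
| $\mathsf X,\mathsf Z$ | absent | $1-p(p_x+p_z)$ |

The condition $p_y>|p_x-p_z|$ means $p_x,p_z<\frac12$. Define heights $g(\mathsf I)=0$, $g(\mathsf Z)=g(\mathsf X)=Q/2$ and $g(\mathsf G)=Q$. In both columns there is $0<u_0\le1$ such that every defect satisfies

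$$u(\sigma,\sigma')\ge\max\big(u_0,\,|g(\sigma)-g(\sigma')|\big).\tag{C4}$$

Put $\eta=\epsilon u_0/14$.

### 3. The weight of a set of defects

**Lemma 6.** *Fix labels on a set $V$ of gates. Let $\Gamma$ be a set of defects whose ends are in $V$ or are terminals. Suppose that $|V|\le12|\Gamma|$, that $u(\Gamma)\ge Qn$, and that at most $2\eta|\Gamma|$ classical gates of $V$ have a wire outside $\Gamma$. Let $Y$ be the sum of the terms of $\omega$ whose labelings extend the given one. Then for $m\ge m_0$,*

$$\mathbb E\sum_a\|Y\|_*\le2^{-cm|\Gamma|}.$$

*Proof.* Summing over the free labels restores the gates outside $V$. Remove the gates in $V$, keep the blocks entering them, and feed each outgoing wire with half of a maximally entangled pair. Let $\Omega\ge0$ be the resulting unnormalized state, including the other halves of the pairs. For a Pauli string $P_0$ on $\mathsf R$,

$$\mathrm{Tr}(P_0Y)=\sum_{P_v,P'_v}\ \prod_{v\in V}R_v(P'_v,P_v)\ \mathrm{Tr}\Big[\Omega\,\Big(P_0\otimes\bigotimes_{v\in V}P_v\otimes P_v'^{\,T}\Big)\Big],\tag{C5}$$

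where $P_v,P'_v$ range over the class of $v$.

Each $w\in\Gamma$ contributes a tensor factor $q(a_w)J_w$ to $\Omega$, where $J_w$ is a product of $m$ Choi states. The remaining factor $\Omega_0$ comes from a circuit of ordinary gates and instruments. Its trace therefore sums to one over the records outside $\Gamma$. This normalization makes the bound independent of the size of the circuit.

Equation (C5) depends on $J_w$ only through $(\mathcal N_\sigma\otimes\mathcal N_{\sigma'})(J_w)$. We substitute this state, with a maximally mixed state at any traced end. Split it spectrally into a *good* part, with eigenvalues at most $2^{-m(s_w-\eta)}$, and a *bad* part, where $s_w=s(\sigma,\sigma')$. Both parts are positive. By (A1), applied to the eigenvalues of the $m$ tensor factors, the bad part has mean trace at most $2^{1-cm}$.

Write $Y=\sum_{B\subseteq\Gamma}Y_B$, where $Y_B$ uses the bad parts on $B$ and the good parts on $\Gamma\setminus B$. Let $\Omega_B$ be the corresponding operator in (C5).

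*Many bad wires.* Expanding the class projections into channels writes $Y_B$ as a signed sum of at most $4^{|V|}$ positive operators. By (G3), the trace of each, averaged over the gates in $V$, is $\mathrm{Tr}\,\Omega_B$. Thus

$$\mathbb E\sum_a\|Y_B\|_1\le4^{|V|}\,2^{(1-cm)|B|}.$$

We use this bound when $|B|\ge\eta|\Gamma|$.

*Few bad wires.* Square (C5) and average over the gates in $V$. The cross terms vanish. Apply (C3), and enlarge each class to $\mathcal P_\sigma$, which is allowed because all remaining terms are nonnegative. Parseval's identity gives a factor $2^m$ for each of the $2d_v$ legs of a gate not labeled $\mathsf I$. This cancels $|\mathcal P_{\mathsf G}|$ and leaves $2^{md_v}$ at a classical gate. Summing over $P_0$ and dividing by $\dim\mathsf R$ gives

$$\mathbb E_V\|Y_B\|_2^2\le8^{|V|}\,2^{m\kappa}\,\|\mathcal N(\Omega_B)\|_2^2,\qquad\kappa=\sum_{v\in V\text{ classical}}d_v .$$

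Here $\mathcal N$ applies to every leg the map associated with its label.

The norm on the right factorizes. We have $\|\mathcal N(\Omega_0)\|_2\le\mathrm{Tr}\,\Omega_0$. A good part has squared 2-norm at most $2^{-m(s_w-\eta)}$, and a bad part at most one.

If all wires of a classical gate lie in $\Gamma$, the subtractions in their costs add up to $d_v$. Each other classical gate leaves at most $2$ unaccounted for. Hence $\sum_{w\in\Gamma}s_w-\kappa\ge u(\Gamma)-4\eta|\Gamma|$. For $|B|<\eta|\Gamma|$, taking square roots and summing over records yields

$$\mathbb E\sum_a\|Y_B\|_2\le8^{|V|/2}\,2^{-\frac m2[u(\Gamma)-7\eta|\Gamma|]}.$$

Now $k\le(1-\epsilon)m\,u(\Gamma)$, and $\epsilon u(\Gamma)\ge14\eta|\Gamma|$ by (C4). By (C1), this case contributes at most $8^{|V|/2}2^{-7m\eta|\Gamma|/2}$.

In both cases the bound on $\mathbb E\sum_a\|Y_B\|_*$ has the form $M^{|\Gamma|}2^{-cm|\Gamma|}$. Sum over the $2^{|\Gamma|}$ sets $B$ and take $m$ large. $\square$

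### 4. Every labeling contains a costly cluster

Call two wires adjacent if both coordinates differ by at most one. A *cluster* is a connected component of defects. All wires at a gate are mutually adjacent, and all wires at a classical gate are defects. *Line* $j$ consists of the wires $(j,t)$.

Cut lines $j$ and $j+1$ at the gates they share. Each piece, called a *face*, contains at most two wires from each line, all mutually adjacent. In setting (b), the top face between lines $n$ and $n+1$ is the *root*.

**Lemma 7.** *In setting (a), some cluster $\Gamma$ meets every line and has $u(\Gamma)\ge QL$. In setting (b), the root contains a defect. If its cluster $\Gamma$ lies in $t\ge3$, then $u(\Gamma)\ge Qn$ and $|\Gamma|\ge n$.*

*Proof.* Let $\Phi_\Gamma(j)$ be the sum of the increments of $g$ along the wires of $\Gamma$ in line $j$. A maximal run of defects along a line begins and ends at labels $\mathsf I$ or $\mathsf G$. So $\Phi_\Gamma(j)$ is an integer multiple of $Q$. By (C4), $u(\Gamma)\ge\sum_j|\Phi_\Gamma(j)|$.

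The two sides of a face have the same total increment, except at the root, where they differ by $Q$. Only defects have nonzero increments, and all defects of a face belong to one cluster.

In setting (a), it follows that $\Phi_\Gamma(j)$ is independent of $j$. Its sum over clusters is $-Q$, so some cluster has $|\Phi_\Gamma(j)|\ge Q$ on every line.

In setting (b), the root contains a defect. For its cluster, $\Phi_\Gamma$ is constant on $j\le n$ and on $j>n$, and the two values differ by $Q$. Hence $|\Phi_\Gamma|\ge Q$ on at least $\min(n,L-n)=n$ lines. $\square$

### 5. Summing over clusters

A *certificate* is a connected set $\Gamma$ of defects, together with the labels at the ends of all wires in or adjacent to $\Gamma$. It labels at most $12|\Gamma|$ gates. At most $M^s$ certificates have $|\Gamma|=s$ and contain a given wire.

*Setting (a).* Consider the certificates stating that $\Gamma$ is a cluster with the properties in Lemma 7. Every labeling satisfies at least one. By inclusion and exclusion, $\omega$ is a signed sum over nonempty compatible families of them.

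The clusters in a family are disjoint, and no labeled classical gate has a wire outside their union. Lemma 6 applies to the union and bounds the term by $\prod_\Gamma2^{-cm|\Gamma|}$. Each cluster contains one of the $T+1$ wires of line $1$, so

$$\mathbb E\sum_a\|\omega\|_*\le\exp\Big[(T+1)\sum_{s\ge L}M^s2^{-cms}\Big]-1 .$$

After decreasing $c$, this proves (C2) for large $m$ and $T\le2^{cN}$.

*Setting (b).* We explore the cluster of the root, and stop before reaching the initial state. Let $\Gamma_0$ be the defects in the root, and let $\Gamma_{r+1}$ add all defects adjacent to $\Gamma_r$. Stop at the first $r\ge n/u_0$ with $|\Gamma_{r+1}|\le(1+\eta)|\Gamma_r|$. Since $1\le|\Gamma_r|\le(2r+2)^2$, this happens at some $r=O(n)$. For $T\ge Mn$ the exploration stays in $t\ge3$.

The certificate of $\Gamma=\Gamma_r$ determines the whole exploration, so these certificates partition the labelings. A labeled classical gate with a wire outside $\Gamma$ is an end of a wire in $\Gamma_{r+1}\setminus\Gamma_r$. There are at most $2\eta|\Gamma|$ such gates.

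If $\Gamma$ is the whole cluster, Lemma 7 gives $u(\Gamma)\ge Qn$ and $|\Gamma|\ge n$. Otherwise $|\Gamma|\ge r\ge n/u_0$, and the same inequalities follow from (C4). Lemma 6 now gives $\mathbb E\sum_a\|\omega\|_*\le4\sum_{s\ge n}M^s2^{-cms}$, which proves (C2).

### 6. Proof of Theorems 2 and 3

*Lower bounds.* Equation (C2) says that the $k$ unmeasured qubits are on average within $2^{-cmn}$ of the maximally mixed state in trace norm. By the Fannes–Audenaert inequality [17], a $k$-qubit state at trace-norm distance $\delta$ from that state has entropy at least $k-k\delta/2-1$. A measurement on $\mathsf R$ cannot increase its average entanglement with the rest of a pure state. Hence $\mathcal C(T)$ in setting (a), and $S_n(T)$ in setting (b), are at least $k-2$ for large $m$.

In setting (a), the measurement on the reference can be made before the circuit. Each pair $(W,b)$ then prepares a maximally entangled state between $k$ qubits and a stabilizer code, independently of the gates. Some pair does at least as well as the average (C2). For that code, Uhlmann's theorem gives a decoder with entanglement infidelity at most the trace-norm distance, and so with average infidelity at most $2^{-cN}$.

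*Upper bounds.* Average $\rho_A$ over everything except the last round of records in $A$. By (G3), the result is a product of the states $K_aK_a^\dagger/\mathrm{Tr}(K_aK_a^\dagger)$, with outcomes distributed according to $q$. Concavity of entropy gives $S_n(T)\le mnE$.

Next, average $\rho_A$ over the phases only, conditionally on $(\pi,a)$. By (A2) and (G2), the result is a mixture of pure states indexed by the inputs of the last-layer gates touching $A$. Therefore $S_n(T)\le\sum_vH(z_v|\pi,a)$, where the sum is over these gates and entropies are taken under $\mathbb P$.

Fix such a gate, with $T\ge2$. List the inputs for which each incoming block has $q(y|a)\ge2^{-m(H(y|a)+\eta)}$ and each block of the image under $\pi_v$ has $q(x|a)\ge2^{-m(H(x|a)+\eta)}$. By (A1), the list contains $z_v$ except with probability $M2^{-cm}$. By (A4), its mean size is at most $1+2^{1+md_v(\tau+2\eta)}$. Conditioning on whether $z_v$ is listed, and using Jensen's inequality,

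$$H(z_v|\pi,a)\le1+2mM2^{-cm}+\log\big(2+2^{1+md_v(\tau+2\eta)}\big)\le md_v(\tau+3\eta)$$

for large $m$. Together the two bounds give $S_n(T)\le m\min(n+1,L)(Q+3\eta)$. Running the argument with $\epsilon/4$ in place of $\epsilon$, and taking $n\ge M$ in setting (b), proves Theorem 2 and the second part of Theorem 3.

Finally, $p_y<|p_x-p_z|$ means $p_z>\frac12$ or $p_x>\frac12$. In the first case $\Delta=p(1-2p_z)<0$, and Theorem 1 applies. Conjugating every qubit by a Hadamard gate preserves the CNOT ensemble and exchanges $p_x$ with $p_z$, which gives the second case. $\square$
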